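# Provable Subspace Clustering in One Inequality: A Short Proof for LRSSC

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-Rank Sparse Subspace Clustering (LRSSC) writes each data point as a combination of the others, while penalizing both the nuclear norm and the $\ell_1$ norm of the coefficients. Wang, Xu and Leng proved that its solution never links points of different subspaces, provided each subspace meets a singular value condition or an inradius condition. We give a short, self-contained proof of this theorem with the same hypotheses and constants. The main observation is that a dual feasible point for the whole data set restricts to a dual feasible point for each subspace. This removes the need for auxiliary primal problems, singular vectors of the solution and subgradients of the nuclear norm. The proof also gives a single condition that covers both of the original ones, and a guarantee for inexact solutions.

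## 1 Introduction

High-dimensional data often come from several sources, each with few degrees of freedom. Trajectories of moving objects and images of different faces are familiar examples. Such data lie near a *union of subspaces*, and subspace clustering asks which points share a subspace.

Two standard methods answer this by representing the data in terms of themselves. Sparse Subspace Clustering (SSC) [1] selects the representation with the $\ell_1$ norm, and Low-Rank Representation (LRR) [2] uses the nuclear norm. Soltanolkotabi and Candès [5] showed that SSC can succeed even when the subspaces intersect. Wang, Xu and Leng [6, 7] studied the sum of the two penalties under the name LRSSC. Their main theorem [6, Theorem 1] extends the deterministic guarantee of [5] and weakens its incoherence assumption.

Simple arguments are known in two special cases.

- For *independent* subspaces, erasing the coefficients between classes preserves feasibility and does not raise the nuclear norm. See Liu et al. [2] and, for a family of penalties that includes LRSSC, Lu et al. [3].
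- For *SSC*, the problem splits into one linear program per point. You and Vidal [9] analyze these programs by comparing optimal values, and Robinson, Vidal and You [4] give an exact criterion in terms of dual solutions.

Neither case covers the LRSSC theorem. Without independence, erasing coefficients can destroy feasibility, and the nuclear norm couples the columns. The proof in the supplement of [6] meets these difficulties by building a candidate solution from two layers of fictitious problems. It then verifies six optimality conditions, using the candidate's support and singular vectors.¹

In this paper, we show that no candidate solution is needed. We put the dual solutions of the individual classes side by side, as in [6]. The resulting matrix is optimal for a direct reason: any competitor splits into competitors for the individual classes. One chain of inequalities then proves the theorem.

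## 2 Problem Setup

**Notations:** The matrix $X=[x_1,\dots,x_N]\in\mathbb R^{n\times N}$ has unit columns. Its column indices form consecutive classes $I_1,\dots,I_L$ of sizes $N_1,\dots,N_L$. The columns in class $\ell$ make up $X^{(\ell)}$ and lie in a subspace $\mathcal S_\ell$ of dimension $d_\ell$. For $k\in I_\ell$, deleting $x_k$ from $X^{(\ell)}$ gives $X^{(\ell)}_{-k}$. We write $i\not\sim k$ when $i$ and $k$ are in different classes.

The norm $\|\cdot\|$ is Euclidean on vectors and spectral on matrices, $\|\cdot\|_*$ is the nuclear norm, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The inner product of matrices is $\langle A,B\rangle=\operatorname{tr}(A^TB)$.

**Method:** For a weight $\lambda>0$, LRSSC is the program

$$\min_C\ f(C):=\|C\|_*+\lambda\|C\|_1\quad\text{s.t.}\quad X=XC,\quad \operatorname{diag}(C)=0. \tag{1}$$

**Criterion of success:** Each point should be represented within its own class.

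**Definition 1** (Self-Expressiveness Property). *A matrix $C$ obeys SEP if $C_{ik}=0$ whenever $i\not\sim k$.*

## 3 Theoretic Guarantees

### 3.1 The Deterministic Setup

The next three definitions are those of [6].

**Definition 2** (Dual program). *For a data matrix $Y$, let*

$$\mathbf D(Y):\quad \max\ \langle Y,\Lambda\rangle\quad\text{s.t.}\quad Y^T\Lambda=A+B+\Delta,\quad \|A\|\le1,\quad \|B\|_\infty\le\lambda,\quad \Delta\text{ diagonal}.$$

*We call $\Lambda$ feasible if such $A,B,\Delta$ exist.*

The variables $\Lambda,B,\Delta$ are called $\Lambda_1,\Lambda_2,\Lambda_3$ in [6].

**Definition 3** (Minimax subspace incoherence). *Among the maximizers of $\mathbf D(X^{(\ell)})$ with columns in $\operatorname{span}(X^{(\ell)})$, let $\Lambda^*=[\nu_k^*]_{k\in I_\ell}$ have the least Frobenius norm. Set*

$$\mu(X^{(\ell)})=\min_{[\nu_k]}\ \max_{k\in I_\ell,\ i\notin I_\ell}\frac{|\langle x_i,\nu_k\rangle|}{\|\nu_k^*\|},$$

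*where $[\nu_k]_{k\in I_\ell}$ ranges over all maximizers of $\mathbf D(X^{(\ell)})$, including those with columns outside $\mathcal S_\ell$.*²

**Definition 4** (Inradius). *For a compact convex set $\mathcal P\subset\mathcal S_\ell$, let $r(\mathcal P)$ be the largest radius of a Euclidean ball of $\mathcal S_\ell$ contained in $\mathcal P$.*

We abbreviate

$$\mu_\ell=\mu(X^{(\ell)}),\qquad s_\ell=\min_{k\in I_\ell}\sigma_{d_\ell}\big(X^{(\ell)}_{-k}\big),\qquad r_\ell=\min_{k\in I_\ell}r\big(\operatorname{conv}(\pm X^{(\ell)}_{-k})\big),$$

where $\sigma_d$ is the $d$-th largest singular value.

**Theorem 1** (Wang, Xu and Leng [6]). *Suppose each $\ell=1,\dots,L$ satisfies at least one of*

$$\mu_\ell\,(1+\lambda\sqrt{N_\ell})<\lambda s_\ell, \tag{2}$$

$$\mu_\ell\,(1+\lambda)<\lambda r_\ell. \tag{3}$$

*Then every solution of (1) obeys SEP.*

Here is the idea of the proof, which is given in full in Appendix A. Concatenate the class maximizers that attain the $\mu_\ell$ into one matrix $\Lambda$. The hypotheses make $\Lambda$ feasible for $\mathbf D(X)$, with $|B_{ik}|<\lambda$ between classes. It is optimal because it is optimal class by class. So every solution $C$ of (1) satisfies

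$$\|C\|_*+\lambda\|C\|_1\ \le\ \langle X,\Lambda\rangle\ \le\ \|C\|_*+\sum_{i,k}|B_{ik}|\,|C_{ik}|.$$

The nuclear norms cancel, and what remains forces SEP.

**Remark 1** (What is removed). The table compares the two proofs. Section and lemma numbers on the left refer to the supplement of [6].

| In [6] | Here |
|---|---|
| Tangent-space projections (Lemma A.1.1) | Not used |
| Six-condition subgradient criterion (Lemma A.1.2) | $\langle C,A\rangle\le\Vert C\Vert_*$ when $\Vert A\Vert\le1$ |
| Two layers of fictitious primal problems (§A.2) | Not used |
| Verification of the certificate through block SVDs (§A.3) | Taking diagonal blocks of one equation |
| Polar sets and circumradii (§A.4.2) | Maximizing a linear function over a ball |

Both proofs rely on strong duality. We include a proof of the instance we use.

**Remark 2** (What is retained). The concatenated certificate and the dual separation condition (A.1) come from [6]. So do the bounds on $\|\nu_k^*\|$ that we rederive in Section A.3, and the inradius bound goes back to [5]. Our contribution is the argument of Section A.2, which passes from separation to SEP. Its restriction step is the dual counterpart of the block inequality for the nuclear norm in [2, Lemma 7.4]. Its last step is ordinary complementary slackness.

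### 3.2 A Single Condition

Conditions (2) and (3) arise from measuring one vector equation in two norms. Using that equation entry by entry gives more. Write $t_+=\max(t,0)$.

**Proposition 1.** *Every solution of (1) obeys SEP if, for all $\ell$, all $k\in I_\ell$ and all unit vectors $u\in\mathcal S_\ell$,*

$$\mu_\ell<\lambda\Big(\sum_{i\in I_\ell\setminus\{k\}}\big(|\langle x_i,u\rangle|-\mu_\ell\big)_+^2\Big)^{1/2}. \tag{4}$$

*For a given class, each of (2) and (3) implies (4).*

Soft-thresholded inner products play a related role in the elastic net analysis of You et al. [8].

**Example 1** (A skewed class). Let $\lambda=1/10$, and let a planar class consist of $101$ copies of $e_1$ and $9899$ copies of $e_2$. Then $\sqrt{N_\ell}=100$, $s_\ell=10$ and $r_\ell=1/\sqrt2$. Condition (2) requires $\mu_\ell<1/11$, and (3) requires $\mu_\ell<1/(11\sqrt2)$.

After any one point is deleted, every unit $u$ in the plane still satisfies $|\langle x_i,u\rangle|\ge1/\sqrt2$ for at least $100$ points. The right side of (4) is therefore at least $1/\sqrt2-\mu_\ell$, so (4) holds throughout the larger range $\mu_\ell<1/(2\sqrt2)$.

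## 4 Practical Issues

An iterative solver returns a matrix that is only approximately feasible and optimal. The same proof bounds how far this matrix is from obeying SEP.

**Proposition 2** (Inexact solutions). *Assume the hypotheses of Theorem 1 or Proposition 1, and let $f_{\min}$ be the optimal value of (1). Let $\Lambda=[\nu_1,\dots,\nu_N]$ concatenate class maximizers that attain the $\mu_\ell$, and put $\gamma=\max_{i\not\sim k}|\langle x_i,\nu_k\rangle|$. Then $\gamma<\lambda$, and every $\widehat C$ with zero diagonal satisfies*

$$\sum_{i\not\sim k}|\widehat C_{ik}|\ \le\ \frac{f(\widehat C)-f_{\min}+\langle X-X\widehat C,\Lambda\rangle}{\lambda-\gamma}.$$

The left side is the numerator of the Relative Violation reported in the experiments of [6].

## 5 Conclusion and Future Work

The LRSSC theorem follows from duality and two elementary facts about the spectral norm. It does not increase on passing to a submatrix, and on a block diagonal matrix it equals the largest norm of a block. Since the statement is unchanged, the new proof can replace the old one wherever the theorem is applied, including the randomized analysis of [6]. The argument says nothing about connectivity inside a class. It would be interesting to know whether the dual can certify that as well.

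**Footnotes**

¹ The proof in the supplement of [6] is our benchmark. We know of no proof of the full theorem by other authors, and we have not examined the proof printed in the journal version [7].

² Section B.3 checks that these objects exist. The supplement of [6] also describes $\Lambda^*$ as the projection of the chosen maximizer onto $\mathcal S_\ell$. Our proof covers that reading too, because it uses only that $\Lambda^*$ is feasible and has columns in $\mathcal S_\ell$.

## A Proof of Theorem 1

### A.1 Optimality condition

The following lemma is textbook strong duality. We include the usual separation argument for completeness.

**Lemma A.1.** *If $C$ solves (1), then $\mathbf D(X)$ has a feasible point $\Gamma$ with $\langle X,\Gamma\rangle=f(C)$.*

*Proof.* Let $\mathcal G=\{A+B:\|A\|\le1,\ \|B\|_\infty\le\lambda\}$. The norms $\|\cdot\|$ and $\|\cdot\|_\infty$ are dual to $\|\cdot\|_*$ and $\|\cdot\|_1$, so $f(Z)=\max_{G\in\mathcal G}\langle G,Z\rangle$. Let $P$ be the orthogonal projection onto $E=\{Z:XZ=0,\ \operatorname{diag}(Z)=0\}$.

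The compact convex set $\{(PG,\langle G,C\rangle):G\in\mathcal G\}$ contains $(0,f(C))$. Otherwise, strict separation would give $(Z,t)\in E\times\mathbb R$ with $f(Z+tC)<tf(C)$. This forces $t>0$, and then $C+Z/t$ is feasible for (1) and cheaper than $C$.

Hence some $G\in\mathcal G\cap E^\perp$ has $\langle G,C\rangle=f(C)$. Like every element of $E^\perp$, it has the form $X^T\Gamma-\Delta$ with $\Delta$ diagonal. This $\Gamma$ is feasible, and $\langle X,\Gamma\rangle=\langle XC,\Gamma\rangle=\langle C,G+\Delta\rangle=f(C)$. $\square$

### A.2 Constructing the dual certificate

For each $\ell$, take a maximizer $\Lambda^{(\ell)}=[\nu_k]_{k\in I_\ell}$ of $\mathbf D(X^{(\ell)})$ that attains $\mu_\ell$, together with its matrices $A^{(\ell)},B^{(\ell)},\Delta^{(\ell)}$. Section A.3 verifies the dual separation condition

$$|\langle x_i,\nu_k\rangle|<\lambda\qquad\text{whenever } i\not\sim k. \tag{A.1}$$

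Here we deduce SEP from it. Let $C$ be any solution of (1).

**Concatenate.** Put $\Lambda=[\Lambda^{(1)},\dots,\Lambda^{(L)}]$. Let $A$ and $\Delta$ be block diagonal with blocks $A^{(\ell)}$ and $\Delta^{(\ell)}$, and define $B=X^T\Lambda-A-\Delta$. Then $\|A\|\le1$ and $\Delta$ is diagonal. The diagonal blocks of $B$ are the $B^{(\ell)}$, and its other entries are the inner products in (A.1). So $|B_{ik}|\le\lambda$ for all $i,k$, with strict inequality when $i\not\sim k$.

**Restrict.** Take $\Gamma=[\Gamma^{(1)},\dots,\Gamma^{(L)}]$ from Lemma A.1, and write its constraint as $X^T\Gamma=A'+B'+\Delta'$. Passing to a submatrix increases neither $\|\cdot\|$ nor $\|\cdot\|_\infty$. The $\ell$-th diagonal block of this equation therefore shows that $\Gamma^{(\ell)}$ is feasible for $\mathbf D(X^{(\ell)})$. Thus $\langle X^{(\ell)},\Gamma^{(\ell)}\rangle\le\langle X^{(\ell)},\Lambda^{(\ell)}\rangle$.

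**Compare.** Sum over $\ell$, then use $X=XC$ and $\langle C,\Delta\rangle=0$:

$$\|C\|_*+\lambda\|C\|_1=\langle X,\Gamma\rangle\le\langle X,\Lambda\rangle=\langle C,A+B\rangle\le\|C\|_*+\sum_{i,k}|B_{ik}|\,|C_{ik}|. \tag{A.2}$$

Hence $\sum_{i,k}(\lambda-|B_{ik}|)\,|C_{ik}|\le0$. Every weight $\lambda-|B_{ik}|$ is nonnegative, and those with $i\not\sim k$ are positive. So $C_{ik}=0$ whenever $i\not\sim k$.

### A.3 Dual separation condition

Fix $\ell$ and $k\in I_\ell$. By the choice of $\Lambda^{(\ell)}$, we have $|\langle x_i,\nu_k\rangle|\le\mu_\ell\|\nu_k^*\|$ for $i\notin I_\ell$. It suffices to show that $\mu_\ell\|\nu_k^*\|<\lambda$.

Take column $k$ of the constraint satisfied by $\Lambda^*$, and delete its $k$-th entry. The diagonal matrix drops out, leaving

$$\big(X^{(\ell)}_{-k}\big)^T\nu_k^*=a+b,\qquad \|a\|\le1,\quad\|b\|_\infty\le\lambda. \tag{A.3}$$

**Via the singular value.** Under (2), $s_\ell>0$, so the columns of $X^{(\ell)}_{-k}$ span $\mathcal S_\ell$. Since $\nu_k^*\in\mathcal S_\ell$,

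$$s_\ell\|\nu_k^*\|\le\|a+b\|\le1+\lambda\sqrt{N_\ell}. \tag{A.4}$$

Thus $\mu_\ell\|\nu_k^*\|\le\mu_\ell(1+\lambda\sqrt{N_\ell})/s_\ell<\lambda$.

**Via the inradius.** Under (3), $r_\ell>0$. The polytope $\operatorname{conv}(\pm X^{(\ell)}_{-k})$ is symmetric and convex, so it contains the ball of $\mathcal S_\ell$ with radius $r_\ell$ and center $0$. Maximizing $\langle\cdot,\nu_k^*\rangle$ over the ball and over the polytope gives

$$r_\ell\|\nu_k^*\|\le\|a+b\|_\infty\le1+\lambda.$$

Thus $\mu_\ell\|\nu_k^*\|\le\mu_\ell(1+\lambda)/r_\ell<\lambda$.

This establishes (A.1), and with it Theorem 1. $\blacksquare$

## B Other Results and Proofs

### B.1 Proof of Proposition 1

Fix $\ell$ and $k\in I_\ell$. For a unit vector $u\in\mathcal S_\ell$, let $h(u)$ have entries $(|\langle x_i,u\rangle|-\mu_\ell)_+$ for $i\in I_\ell\setminus\{k\}$. Condition (4) reads $\|h(u)\|>\mu_\ell/\lambda$.

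Suppose that $\mu_\ell\|\nu_k^*\|\ge\lambda$, and take $u=\nu_k^*/\|\nu_k^*\|$. By (A.3),

$$|\langle x_i,u\rangle|\le\frac{|a_i|+\lambda}{\|\nu_k^*\|}\le\frac{\mu_\ell}{\lambda}|a_i|+\mu_\ell.$$

Then $\|h(u)\|\le\mu_\ell/\lambda$, which contradicts (4). So (A.1) holds, and Section A.2 gives SEP.

For the last claim, let $u\in\mathcal S_\ell$ be any unit vector. As in Section A.3, the vector $(X^{(\ell)}_{-k})^Tu$ has Euclidean norm at least $s_\ell$ and maximum norm at least $r_\ell$. Its entries satisfy $|\langle x_i,u\rangle|\le h_i(u)+\mu_\ell$. Hence

$$\|h(u)\|\ge\max\big\{s_\ell-\mu_\ell\sqrt{N_\ell},\ \ r_\ell-\mu_\ell\big\}.$$

Condition (2) says that the first term exceeds $\mu_\ell/\lambda$, and (3) says that the second does. $\square$

### B.2 Proof of Proposition 2

The inequality $\gamma<\lambda$ is (A.1). By (A.2), $f_{\min}\le\langle X,\Lambda\rangle$. With $A$ and $B$ from Section A.2, it follows that

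$$f_{\min}-\langle X-X\widehat C,\Lambda\rangle\le\langle X\widehat C,\Lambda\rangle=\langle\widehat C,A+B\rangle\le f(\widehat C)-(\lambda-\gamma)\sum_{i\not\sim k}|\widehat C_{ik}|.\qquad\square$$

### B.3 The definitions are well posed

The statement of Theorem 1 presupposes the objects in Definition 3. We check that they exist whenever every $X^{(\ell)}_{-k}$ spans $\mathcal S_\ell$. This spanning property is necessary for the right side of (2), (3) or (4) to be positive. It also makes (1) feasible, so (1) has a solution.

*The matrix $\Lambda^*$ exists.* Projecting the columns of $\Lambda$ onto $\mathcal S_\ell$ changes neither the objective nor the constraint of $\mathbf D(X^{(\ell)})$. The feasible matrices with columns in $\mathcal S_\ell$ form a closed convex set containing $0$. This set is bounded, because the derivation of (A.4) applies to each of its members. The maximizers in it therefore form a nonempty compact convex set $K$, which has a unique element of least Frobenius norm.

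*Its columns are nonzero.* If $\nu_k^*=0$, replace that column by $\lambda x_k$. Replace column $k$ of $A$, $B$ and $\Delta$ by $0$, $\lambda(X^{(\ell)})^Tx_k$ and $0$, respectively. Feasibility is preserved and the objective rises by $\lambda$, a contradiction.

*The minimum is attained.* The set of all maximizers is the sum of $K$ and the space of matrices with columns in $\mathcal S_\ell^\perp$. Its image under the linear map $[\nu_k]\mapsto\big(\langle x_i,\nu_k\rangle/\|\nu_k^*\|\big)_{i\notin I_\ell,\,k\in I_\ell}$ is again the sum of a compact set and a subspace. That image is closed, so $\|\cdot\|_\infty$ attains a minimum on it.
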